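\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Pilot-Based Sample Sizes with Guaranteed $\lambda$-power when the Benjamini-Hochberg Procedure is Used: Sharp Asymptotics for Sparse, Independent $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\lambda$-power of the Benjamini-Hochberg (BH) procedure is the probability that it finds at least a fraction $\lambda$ of the true effects. We ask how small a sample size can be chosen from the p-values of a pilot study if the $\lambda$-power is to be guaranteed. The model has $m$ independent two-sample $t$-tests on normal data. The non-null standardized effects exceed a known minimum, and their proportion and distribution are unknown. We give a rule whose guarantee holds for every $m$. We compare it with the size $n^*\asymp\log m$ chosen by an oracle when the non-null proportion is $m^{-\beta}$ and the effects have a positive Lipschitz density near the relevant quantile.

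Suppose $\beta<1/2$. If the effect density has heavier than Gaussian tails and the pilot size is fixed, the rule uses at most $n^*+(c+o(1))\sqrt{n^*}$ replicates per group with probability tending to one. The constant $c$ is explicit, and no rule with the guarantee improves on it, except with the probability that it is allowed to fail. For Gaussian or heavier tails, there is a sharp threshold $\kappa\log\log m$ on the pilot size for achieving $n^*+O(1)$. If the tails decay like $\exp(-\theta^q)$ with $q>2$, the same rule achieves $n^*+O(1)$ from two pilot replicates per group. When $\beta>1/2$, a pilot of size $o(\log m)$ cannot improve, to first order, on planning as if every effect were minimal.
\end{abstract}

\noindent{\it Keywords:} Multiple testing; false discovery rate; $\lambda$-power; sample size; pilot study; deconvolution; one-sided approximation

\section{Introduction}
A study that tests thousands of genes or markers is usually analyzed with the false discovery rate (FDR) procedure of Benjamini and Hochberg (1995). Its size is chosen so that most of the true effects will be found. Izmirlian (2018) expressed this aim through the $\lambda$-power, and approximated that quantity by a central limit theorem. His calculation takes as inputs the proportion of true effects and the distribution of their sizes. An investigator knows neither. In practice they are guessed, or estimated from a pilot with a few replicates per group, and the result is then treated as exact. A study designed in this way need not have the stated power.

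We treat the pilot and the main study as one procedure, and require the stated $\lambda$-power to hold whatever the unknown inputs are, given only a minimum effect size. The question is how many replicates this guarantee costs. For sparse independent $t$-tests, the answer depends on whether there are more than $\sqrt m$ true effects. It also depends on the tail of the effect distribution, that is, on the very large effects that any main study would find.

\section{Definitions and Notation}
\subsection{The mixture model}
Each of $m$ independent features is measured in two groups. The observations are normal, with a variance that is common to the groups but specific to the feature and unknown. The absolute standardized differences $\theta_1,\dots,\theta_m$ are i.i.d.\ with law
\[
Q=(1-r)\delta_0+rH .
\]
Here $r\in[0,1]$, and $H$ is an arbitrary probability distribution on $[\theta_0,\infty)$. The minimum effect $\theta_0>0$ is known. We assume such a bound because a pilot cannot distinguish null effects from arbitrarily small ones. We write $Q=(r,H)$.

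With $n\ge2$ replicates per group, a feature with effect $\theta$ has a $t$-statistic with $2n-2$ degrees of freedom and non-centrality $\pm\theta\sqrt{n/2}$. Let $p_n(\theta,u)$ be the probability that its two-sided p-value is at most $u$, and put
\[
\Pi_n(H,u)=\int p_n(\theta,u)\,H(d\theta).
\]
The function $p_n$ is non-decreasing in $\theta$ and $u$. It is also non-decreasing in $n$, because the $t$-test is uniformly most powerful unbiased.

\subsection{Calls and $\lambda$-power}
The BH procedure at level $f\in(0,1)$ calls the $J_m$ smallest p-values significant, where $J_m=\max\{j:P_{(j)}\le jf/m\}$ and $\max\emptyset=0$. Let $M_m$ be the number of non-null features. Let $S_m(n)$ be the number of these that are called when there are $n$ replicates per group. For $\lambda\in(0,1)$, the $\lambda$-power is $\P\{S_m(n)\ge\lambda M_m\}$. We thus count $M_m=0$ as a success. Fix a tolerated failure probability $\alpha\in(0,1)$.

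\begin{definition}
The \emph{oracle sample size} $n^*=n^*_m(Q)$ is the least $n\ge2$ whose $\lambda$-power under $Q$ is at least $1-\alpha$.
\end{definition}

\section{Choosing the sample size from a pilot}
\subsection{Valid rules}
A pilot with $n_0\ge2$ replicates per group supplies $m$ two-sided p-values. Denote their common CDF by $F_Q$ and their empirical CDF by $F_m$.

\begin{definition}
A \emph{rule} is a possibly randomized function $N\ge2$ of the pilot p-values. It is \emph{valid} if
\[
\P_Q\{S_m(N)\ge\lambda M_m\}\ge1-\alpha\qquad\text{for every }Q=(r,H).
\]
\end{definition}

The main study may use new observations or may reuse those of the pilot. Our proofs need only the law of the pilot and, for each fixed $n$, the law of the study of size $n$. Basing the rule on p-values is natural when the means and variances are unrestricted, since $|T_i|$ is the maximal invariant function of the sufficient statistics under affine changes of measurement scale.

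\subsection{Earlier work}
For a single test, guaranteed power from a two-stage design goes back to Stein (1945). For FDR control, Jung (2005), Liu and Hwang (2007) and Izmirlian (2018) compute sample sizes when $Q$ is given. Ferreira and Zwinderman (2006), Efron (2007), J{\o}rstad, Midelfart and Bones (2008) and van Iterson et al.\ (2013) estimate the inputs from pilot data and plug them in. Faridani (2024) estimates by deconvolution the mean power of fixed-level $z$-tests at a larger sample size.

The closest work is that of Brennan, Vinayak and Jamieson (2020). They bound from below the fraction of effects above a given size, by minimizing over a Kolmogorov confidence set, and use the bound to guarantee a number of discoveries. Their lower bounds concern two-point Gaussian mixtures and hold up to constants. Our rule borrows their confidence set. Our main contribution is to determine its sample size, and to bound the sample size of every valid rule, precisely enough that the constants match.

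Several ideas in the proofs have known sources. Brown and Grabovsky (2024) found an arcsine exponent for extrapolating a Laplace transform from an interval, and the same harmonic measure appears here. One-sided approximation by band-limited functions is due to Beurling and Selberg; see Vaaler (1985). Lemma~\ref{lem:major} uses a classical zero-counting method, as in H\"ormander (1954). Moment and Fourier comparisons of mixtures are standard in work on sparsity, for example Carpentier and Verzelen (2019). The role of $\sqrt m$ is familiar from signal detection (Donoho and Jin, 2004).

Section 4 states the rule and the results. Section 5 evaluates the constants in an example, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

\section{Theoretical Results}
\subsection{A rule that is valid for every $m$}
Let $n_{\max}$ be the least $n\ge2$ with $m\{1-p_n(\theta_0,f/m)\}\le\alpha/3$. Put
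\[
\varepsilon_m=\sqrt{\frac{\log(6m/\alpha)}{2m}},\qquad
e(r)=\sqrt{\frac{8\log(6n_{\max}/\alpha)}{mr}},
\]
\[
\cC=\{Q':\|F_{Q'}-F_m\|_\infty\le\varepsilon_m\},\qquad
\hat r=\inf\{r':(r',H')\in\cC\}.
\]
Let $\hat n$ be the least $n$ with $2\le n<n_{\max}$ for which
\begin{equation}\label{eq:rule}
\inf_{(r',H')\in\cC}\Pi_n(H',f\lambda\hat r/2)\ \ge\ \lambda+e(\hat r).
\end{equation}
Take $\hat n=n_{\max}$ if $\cC$ is empty, if $\hat r=0$, or if there is no such $n$. The two infima are a linear and a linear-fractional program in the measure $r'H'$.

\begin{theorem}\label{thm:valid}
The rule $\hat n$ is valid for every $m\ge1$ and $n_0\ge2$.
\end{theorem}

\subsection{The oracle sample size}
From now on $r=m^{-\beta}$ with $0<\beta<1$, and $m\to\infty$ with $H,\beta,f,\lambda,\alpha,\theta_0$ fixed. The pilot size $n_0$ may depend on $m$. The conditions placed on $H$ below describe the distribution at which a rule is evaluated. Validity is always required over all $Q$.

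\begin{definition}
$H$ is \emph{regular} if $H([\theta_\lambda,\infty))=\lambda$ for some $\theta_\lambda>\theta_0$, and $H$ has a positive Lipschitz density in a neighborhood of $\theta_\lambda$.
\end{definition}

\begin{proposition}\label{prop:oracle}
If $H$ is regular, then
\[
n^*=\frac{\beta\log m-\frac12\log\log m}{\log(1+\theta_\lambda^2/4)}+O(1).
\]
\end{proposition}

\begin{definition}
A sequence $a_m$ is \emph{attained} if $\P_Q\{\hat n\le a_m\}\to1$. It is \emph{unavoidable} if $\limsup_m\P_Q\{N_m<a_m\}\le\alpha$ for every sequence of valid rules $N_m$.
\end{definition}

The allowance $\alpha$ accommodates rules that spend their failure probability on a study known to be too small.

\subsection{The cost of the guarantee}
For regular $H$ and $\beta<1/2$, define
\[
A=\frac{\theta_\lambda\sqrt{8+\theta_\lambda^2}}{(4+\theta_\lambda^2)\log(1+\theta_\lambda^2/4)},\qquad
\kappa=\frac{4\pi\beta}{1-2\beta}\cdot\frac{1-\theta_0^2/\theta_\lambda^2}{(8+\theta_\lambda^2)\log(1+\theta_\lambda^2/4)},
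\]
and, for $\omega>0$,
\begin{equation}\label{eq:E}
\cE(\omega)=\frac2\omega\,\max_{y\in\R}\sum_{j\ge1}e^{-j^2\omega^2/2}\,\frac{\sin jy}{j}.
\end{equation}
The series is a sawtooth smoothed by the heat kernel. Hence $\cE$ is continuous, and $\omega\cE(\omega)$ is non-increasing and at most $\pi$. Comparison with the first Fourier coefficient gives $\cE(\omega)\asymp\omega^{-1}e^{-\omega^2/2}$ for $\omega$ bounded away from zero.

If $H$ has a density $h$ on $[\theta_0,\infty)$, put
\[
b(H)=\inf\Big\{b>0:\inf_{\theta\ge\theta_0}h(\theta)e^{b\theta^2}>0\Big\},\qquad \inf\emptyset=\infty .
\]
We say that the tails are \emph{heavier than Gaussian} if $b(H)=0$, and \emph{Gaussian or heavier} if $b(H)<\infty$. Gamma, lognormal and Student laws truncated at $\theta_0$ have $b(H)=0$. Truncated normal laws have $0<b(H)<\infty$.

\begin{theorem}\label{thm:main}
Let $H$ be regular, $\beta<1/2$, and $2\le n_0=O(\log\log m)$. For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold.
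\begin{itemize}
\item[(a)] The sequence
$\;n^*+A\sqrt{n^*}\;\cE\big((1-\epsilon)\sqrt{n_0/\kappa}\,\big)+C\;$
is attained.
\item[(b)] If $b=b(H)<\infty$, the sequence
$\;n^*+A\sqrt{n^*}\;\cE\big((1+\epsilon)\sqrt{(n_0+4b)/\kappa}\,\big)-C\;$
is unavoidable.
\end{itemize}
\end{theorem}

\begin{corollary}[Exact second-order term]\label{cor:fixed}
Let $H$ be regular with $b(H)=0$, let $\beta<1/2$, and let $n_0\ge2$ be fixed. Put $c=A\,\cE(\sqrt{n_0/\kappa})$. For every $\epsilon>0$, the sequence $n^*+(c+\epsilon)\sqrt{n^*}$ is attained and $n^*+(c-\epsilon)\sqrt{n^*}$ is unavoidable.
\end{corollary}

The constant $c$ depends on $H$ only through $\theta_\lambda$. The rule $\hat n$ attains it without knowing $\beta$ or $\theta_\lambda$.

\begin{corollary}[Critical pilot size]\label{cor:loglog}
Let $H$ be regular with $b(H)<\infty$, and let $\beta<1/2$. If $\liminf n_0/\log\log m>\kappa$, then $n^*+C$ is attained for some $C$. If $\limsup n_0/\log\log m<\kappa$, then $n^*+(\log m)^{c}$ is unavoidable for some $c>0$.
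\end{corollary}

\subsection{Light tails}
The tail condition in Theorem~\ref{thm:main}(b) cannot be dropped. The next result also covers finite mixtures, which are the alternatives used by Izmirlian (2018).

\begin{theorem}\label{thm:light}
Let $\beta<1/2$ and $n_0\ge2$. Suppose either that
\begin{itemize}
\item[(i)] $H$ is regular and $\int\exp(a\theta^q)\,dH<\infty$ for some $a>0$ and $q>2$, or that
\item[(ii)] $H$ has finite support and $H((\theta_\lambda,\infty))<\lambda<H([\theta_\lambda,\infty))$ for some $\theta_\lambda$.
\end{itemize}
Then, for some $C$, the sequence $n^*+C$ is attained and $n^*-C$ is unavoidable.
\end{theorem}

\begin{remark}
The alternative behind Theorem~\ref{thm:main}(b) gathers the effects near $\theta_\lambda$ close to the points of a fine lattice, placed so as to lower the power. To hide the lattice from the pilot, we add a very small signed correction that extends far into the tail. The corrected density stays non-negative because $H$ has enough mass there. This is how the very large effects enter.
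\end{remark}

\subsection{Fewer than $\sqrt m$ true effects}
\begin{theorem}\label{thm:sparse}
Let $1/2<\beta<1$ and $n_0=o(\log m)$. For every $H$ and every $\epsilon\in(0,1)$, the sequence $(1-\epsilon)\beta\log m/\log(1+\theta_0^2/4)$ is unavoidable.
\end{theorem}

For regular $H$, the ratio of the required size to $n^*$ is then asymptotically at least $\log(1+\theta_\lambda^2/4)/\log(1+\theta_0^2/4)>1$. For $\beta<1/2$, Theorem~\ref{thm:main}(a) gives the ratio $1+o(1)$ already at $n_0=2$.

\section{Numerical Illustration}
Take $\theta_0=0.5$, $\theta_\lambda=0.8$ and $\beta=0.3$. This $\beta$ corresponds to about 5\% true effects among 20,000 tests. Then $A\approx3.4$ and $\kappa\approx4.5$. The constant $c$ of Corollary~\ref{cor:fixed} is about $6.2$, $1.5$ and $0.35$ for pilots with 3, 10 and 20 replicates per group. These figures evaluate the limiting formula. We have not studied its finite-sample accuracy by simulation.

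\section{Discussion}
With $m^{1-\beta}$ true effects, $\beta<1/2$, and a regular effect distribution, a guarantee of $\lambda$-power costs nothing to first order. For a fixed pilot and Gaussian or heavier tails, it costs a number of replicates of order $\sqrt{n^*}$. Proposition~\ref{prop:oracle} shows that changing $\alpha$ or $f$ moves the oracle size by only $O(1)$. In this regime, uncertainty about the effect distribution therefore matters more for the design than the sampling variation of the true positive fraction.

The results assume independent features, normal data and a known minimum effect. The lower bounds apply to rules based on the pilot p-values, so they do not cover methods that pool variances across features under a further model. We have not treated $\beta=1/2$, or the exact constant for a fixed pilot when $0<b(H)<\infty$. The margins in \eqref{eq:rule} were chosen for simplicity and may be conservative at moderate $m$.

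\appendix
\section{Appendix: Proofs}
Write $L=\log m$. The symbol $O(L^{-\infty})$ means $O(L^{-j})$ for every $j$. Constants $c,C>0$ do not depend on $m$. They may depend on a small auxiliary number $\eta$, except in terms written $O(\eta)$. We use $\hat g(\xi)=\int e^{-i\xi x}g(x)\,dx$, and $\Phi$ is the standard normal CDF.

\subsection{The main study}
\begin{lemma}\label{lem:BH}
Let $Q=(r,H)$ with $r>0$, and let $0<e\le1$.
\begin{itemize}
\item[(i)] If $\Pi_n(H,f\lambda r/2)\ge\lambda+e$, then $\P\{S_m(n)<\lambda M_m\}\le2\exp(-mre^2/8)$.
\item[(ii)] If $u=4fr/(1-f)\le1$ and $\Pi_n(H,u)\le\lambda-e$, then $\P\{S_m(n)\ge\lambda M_m\}\le C\exp(-cmre^2)$, where $c$ and $C$ depend only on $f$.
\end{itemize}
\end{lemma}
\begin{proof}
Each of the events $M_m<mr/2$ and $M_m>2mr$ has probability at most $\exp(-mr/8)$. Given $M_m$, the number $k(u)$ of non-null p-values at most $u$ is binomial with success probability $\Pi_n(H,u)$.

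(i) Suppose $M_m\ge mr/2$ and $k=k(f\lambda r/2)\ge\lambda M_m$. These $k$ p-values are at most $fk/m$, so all of them are called. Hoeffding's inequality gives the bound.

(ii) If $M_m\le2mr$ and $J_m=j\ge4mr/(1-f)$, then at least $(1+f)j/2$ null p-values are at most $fj/m$. That count is binomial with mean at most $fj$, so the event has probability at most $\exp(-cj)$. Sum over $j$. When $J_m<4mr/(1-f)$ we have $S_m(n)\le k(u)$, and Hoeffding's inequality applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Massart's (1990) inequality $\P\{\|F_m-F_Q\|_\infty>\varepsilon\}\le2\exp(-2m\varepsilon^2)$ gives $\P\{Q\notin\cC\}\le\alpha/(3m)$. If $Q\in\cC$, then $\hat r\le r$. So either $\hat n=n_{\max}$, or $\hat n$ belongs to the non-random set
\[
\{n<n_{\max}:\Pi_n(H,f\lambda r/2)\ge\lambda+e(r)\}.
\]
By Lemma~\ref{lem:BH}(i), each $n$ in this set fails with probability at most $\alpha/(3n_{\max})$. At $n_{\max}$, with probability at least $1-\alpha/3$, every non-null p-value is at most $f/m$ and is called. A union bound completes the proof.
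\end{proof}

We now use the coordinate $x=\theta^2-\theta_0^2\ge0$, and regard $H$ as a law for $x$ when convenient. Put
\[
\ell=\beta L-\tfrac12\log L,\qquad n_1=\frac{\ell}{\log(1+\theta_\lambda^2/4)},\qquad
\sigma=\theta_\lambda\sqrt{\frac{8+\theta_\lambda^2}{n_1}}\asymp L^{-1/2},
\]
\[
x_\lambda=\theta_\lambda^2-\theta_0^2,\qquad v=\frac{x-x_\lambda}{\sigma},\qquad z_n=\frac{n-n_1}{A\sqrt{n_1}}.
\]

\begin{lemma}\label{lem:local}
Uniformly for $u\asymp r$, bounded $z_n$, and $\theta\ge\theta_0$,
\[
p_n(\theta,u)=\Phi(v+z_n)+O\big(\sigma(1+|v|)^{-2}+\sigma^3\big).
\]
\end{lemma}
\begin{proof}
Put $K=n-1$. Write $T=(Z+\theta\sqrt{n/2})/\sqrt{\Gamma/K}$, with $Z$ standard normal and $\Gamma$ an independent Gamma$(K,1)$ variable. Let $t=\vartheta\sqrt{n/2}$ be the critical value at level $u$. Under the null, $(1+T^2/2K)^{-1}$ is Beta$(K,1/2)$. Thus, for $n\asymp L$, we have $u\asymp K^{-1/2}(1+t^2/2K)^{-K}$, which gives
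\begin{equation}\label{eq:crit}
\log(1+\vartheta^2/4)=(\ell+O(1))/n .
\end{equation}
For bounded $z_n$, Taylor expansion yields $\vartheta^2=\theta_\lambda^2-\sigma z_n+O(\sigma^2)$.

The probability that $T<-t$ is at most $\Phi(-\theta_0\sqrt{n/2})$, which is negligible. The non-uniform Berry-Esseen theorem (Nagaev, 1965) bounds the error of the normal approximation to the CDF of $(\Gamma-K)/\sqrt K$ at $w$ by $CK^{-1/2}(1+|w|)^{-3}$. Substituting $w+w^2/(4\sqrt K)$ for $w\ge-2\sqrt K$ gives a bound of the same form for $2\sqrt K(\sqrt{\Gamma/K}-1)$. Convolution with $Z$ preserves it. Hence
\[
\P\{T>t\}=\P\{\vartheta\sqrt{\Gamma/K}-Z\sqrt{2/n}<\theta\}=\Phi(w)+O(\sigma(1+|w|)^{-3}),
\]
where $w=(\theta-\vartheta)/\sqrt{2/n+\vartheta^2/4K}$. For $\theta\le\theta_\lambda+1$ we have $1+|w|\asymp1+|v|$ and $w=v+z_n+O(\sigma(1+v^2))$. Also, $w$ and $v$ have the same sign when $|v|$ is large. This proves the claim in that range. For larger $\theta$, both $p_n$ and $\Phi(v+z_n)$ equal $1+O(\sigma^3)$.
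\end{proof}

The same beta tail shows that, at level $f/m$ and $n=\lceil CL\rceil$ with $C$ large, $\vartheta\le\theta_0/2$. Chernoff bounds for $Z$ and $\Gamma$ then give $n_{\max}=O(L)$. In particular, $e(r)=O(m^{-c})$.

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $h_\lambda$ be the density of $x$ under $H$ at $x_\lambda$. By Lemma~\ref{lem:local} and regularity,
\begin{equation}\label{eq:Pi}
\Pi_n(H,u)=\lambda+h_\lambda\sigma z_n+O(\sigma^2).
\end{equation}
One more replicate raises $z_n$ by an amount of order $\sigma$. For large $C$, therefore, $\Pi_n\ge\lambda+\sigma^2$ at $n=\lceil n_1+C\rceil$. By monotonicity, $\Pi_n\le\lambda-\sigma^2$ for all $n\le n_1-C$. Lemma~\ref{lem:BH} with $e=\sigma^2$ gives $n^*=n_1+O(1)$.
\end{proof}

All of our lower bounds use the following observation.

\begin{lemma}\label{lem:two}
Let $n_+=O(L)$ be an integer. Suppose $Q'=(r',H')$, which may depend on $m$, satisfies $r'\asymp r$, $m\,\chi^2(F_{Q'},F_Q)\to0$, and $\Pi_{n_+}(H',4fr'/(1-f))\le\lambda-c/L$. Then $n_+$ is unavoidable under $Q$.
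\end{lemma}
\begin{proof}
By monotonicity and Lemma~\ref{lem:BH}(ii), $\sum_{n\le n_+}\P_{Q'}\{S_m(n)\ge\lambda M_m\}\to0$. A valid rule therefore has $\P_{Q'}\{N\le n_+\}\le\alpha+o(1)$. The total variation distance between the two laws of the pilot tends to zero, so the same bound holds under $Q$.
\end{proof}

\subsection{What the pilot determines}
Put $s_0=n_0/4$ and $\cL_Q(s)=\int e^{-s\theta^2}Q(d\theta)$. From here on, $K=n_0-1$. For a pilot statistic $T$, we have $U=2K/T^2=\Gamma/Y$, where $Y=(Z+\theta\sqrt{n_0/2})^2/2$. A Gaussian integral gives
\[
\Lambda_Q(y):=\E e^{-yY}=(1+y)^{-1/2}\cL_Q\Big(\frac{s_0y}{1+y}\Big),\qquad y\ge0 .
\]
By conditioning on $Y$, we find that $U$ has density
\begin{equation}\label{eq:dens}
(-1)^Ky^{K-1}\Lambda_Q^{(K)}(y)/(K-1)!,
\end{equation}
and that $\Lambda_Q(y)=\E[(1-y/U)^{K-1}1\{U>y\}]$. This is the transform of Williamson (1956). The last integrand takes values in $[0,1]$ and is a monotone function of the p-value. Therefore
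\begin{equation}\label{eq:lap}
|\cL_{Q'}(s)-\cL_Q(s)|\le(1-s/s_0)^{-1/2}\|F_{Q'}-F_Q\|_\infty,\qquad0\le s<s_0 .
\end{equation}

Suppose $\beta<1/2$ and $\|F_{Q'}-F_Q\|_\infty\le2\varepsilon_m$. With probability tending to one, this holds for all $Q'=(r',H')\in\cC$. Define
\[
\Delta=\frac{r'H'-rH}{r},\qquad D(s)=\frac{\cL_{Q'}(s)-\cL_Q(s)}r=\int(e^{-s\theta^2}-1)\,d\Delta,
\]
\[
\tau=\frac{(1-2\beta)L}{\pi},\qquad \Omega=\sqrt{\frac{\tau s_0}{x_\lambda}},
\]
the last for regular $H$. Then $\varepsilon_m/r=e^{-\pi\tau/2}m^{o(1)}$ and $\sigma\Omega=(1+o(1))\sqrt{n_0/\kappa}$. Taking $s=1/4$ in \eqref{eq:lap} gives $r'(1-e^{-\theta_0^2/4})\le r+3\varepsilon_m$. So the total variation of $\Delta$ is at most $C$. Also $\Delta\ge-H$.

\begin{lemma}\label{lem:resolve}
Let $n_0=O(\log L)$ and $0<\eta<1/8$. Let $\chi$ be a fixed smooth function supported in $[-\theta_0^2/2,(1+\eta)x_\lambda]$. Then
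\[
r'/r=1+O(L^{-\infty}),\qquad \int\chi B\,d\Delta=O(L^{-\infty}),
\]
uniformly over $Q'$ as above and over entire functions $B(x)$ of exponential type at most $(1-4\eta)\Omega$ with $|B|\le C$ on $\R$.
\end{lemma}
\begin{proof}
Put $\tau_-=(1-\eta)\tau$ and $s_-=(1-2\eta)s_0$. In the half-plane $\re s>0$, the harmonic measure of the slit $(0,s_-]$ is $(2/\pi)\re\arcsin(s_-/s)$. Suppose $G$ is analytic and bounded by $C$ in the half-plane, and bounded by $Ce^{-\pi\tau_-/2}$ on the slit. The maximum principle for $\log|G|$ gives
\begin{equation}\label{eq:twoconst}
|G(s)|\le Ce^{-\tau_-\re\arcsin(s_-/s)}\le C\exp\Big(-\frac{\tau_-s_-\re s}{|s|^2+s_-^2}\Big).
\end{equation}
The second step uses $\re\arcsin w\ge\re w/\sqrt{1+|w|^2}$. To check this, write $w=\sin(a+ib)$, so that $\re w=\sin a\cosh b$ and $\cosh^2b\le1+|w|^2$.

By \eqref{eq:lap} we may take $G=D$. Since $D(\sqrt L)=1-r'/r+O(e^{-\theta_0^2\sqrt L})$, the first claim follows.

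Next let $g=1-e^{-\eta\theta^2/2}$, which is smooth in $x$ and positive on the support of $\chi$. Since $e^{s_0\theta_0^2}=m^{o(1)}$, we may also take
\[
G(s)=e^{s\theta_0^2}\{D(s)-D(s+\eta/2)\}=\int e^{-sx}g\,d\Delta .
\]
Put $\rho=a\log L$, with $a$ a constant, and $\psi=\chi e^{\rho x}/g$. Fourier inversion gives
\[
\int\chi B\,d\Delta=\frac1{2\pi}\int\widehat{\psi B}(\xi)\,G(\rho-i\xi)\,d\xi .
\]
For $|\xi|\le(1-3\eta)\Omega$ and large $m$, \eqref{eq:twoconst} gives $|G|\le Ce^{-(1+2\eta)\rho x_\lambda}$. Since $|\widehat{\psi B}|\le Ce^{(1+\eta)\rho x_\lambda}$, this range contributes $O(\Omega L^{-a\eta x_\lambda})$.

For the remaining $\xi$, the spectrum of $B(x)e^{-i\xi x}$ lies at distance at least $\gamma=|\xi|-(1-4\eta)\Omega$ from zero. By Bohr's inequality (see H\"ormander, 1954), this function has a $j$th primitive bounded by $C_j\gamma^{-j}$. Integrating by parts $j$ times, and using $|G|\le C$, bounds the contribution of this range by $C_j\rho^jL^{a(1+\eta)x_\lambda}\Omega^{1-j}$. Choose $a$ large, and then $j$ large.
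\end{proof}

\subsection{The upper bounds}
\begin{lemma}\label{lem:major}
For every $\omega>0$ there is an entire function $B_\omega$ of exponential type at most $\omega$ such that $\Phi\le B_\omega\le2+2\pi$ on $\R$ and $\int(B_\omega-\Phi)\le\cE(\omega)$.
\end{lemma}
\begin{proof}
Let $y_*$ attain the maximum in \eqref{eq:E}. For an integer $N$, put $P=2\pi N/\omega$ and
\[
\Phi_P(v)=\sum_{j\ge1}e^{-(2\pi j/P)^2/2}\,\frac{\sin(2\pi jv/P)}{\pi j}.
\]
This is a sawtooth with unit jumps, convolved with the normal density. Thus $|\Phi_P|\le1/2$, and $\Phi_P\to\Phi-1/2$ locally uniformly as $N\to\infty$. Also $\Phi_P'=\varphi_P-1/P$, where $\varphi_P$ is the periodized normal density. At the $N$ nodes $v_k=(y_*+2\pi k)/\omega$ in one period,
\[
\frac{2\pi}\omega\sum_k\Phi_P(v_k)=\cE(\omega),\qquad\sum_k\Phi_P'(v_k)=0 .
\]
The second identity holds because $y_*$ is a critical point.

The real trigonometric polynomials $R$ of period $P$ and degree less than $N$ form a space of dimension $2N-1$. The map $R\mapsto(R(v_k),R'(v_k))_k$ is injective, and its image lies in the hyperplane $\sum_kR'(v_k)=0$. So it is onto that hyperplane. Hence there is an $R$ for which $R-\Phi_P$ has a zero of order at least two at every node. Equally spaced quadrature is exact for $R$, so the integral of $R-\Phi_P$ over a period is $\cE(\omega)>0$.

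Now $(R-\Phi_P)'=\varphi_P*(\tilde R-\delta_0)$, where $\tilde R$ is a trigonometric polynomial of degree less than $N$. If $\delta_0$ is replaced by a tall narrow rectangle, this initial datum has at most $2N$ sign changes on the circle. Heat flow on the circle does not increase the number of sign changes (P\'olya, 1933). Passing to the limit, the solution started from $\tilde R-\delta_0$ has at most $2N$ sign changes at each positive time. A zero of order $k$ at one time gives $k$ sign changes slightly earlier, because the rescaled local profile tends to the $k$th Hermite polynomial. So $(R-\Phi_P)'$ has at most $2N$ zeros per period, counted with multiplicity. By Rolle's theorem the same is true of $R-\Phi_P$. The nodes account for all of these zeros, and therefore $R\ge\Phi_P$.

By Bernstein's inequality, $|R|\ge\|R\|_\infty/2$ on an interval of length $1/\omega$. Hence $\|R\|_\infty\le1+2\omega\cE(\omega)\le1+2\pi$, and $|R(w)|\le(1+2\pi)e^{\omega|\operatorname{Im}w|}$. By Montel's theorem and Fatou's lemma, a subsequential limit of $R+1/2$ as $N\to\infty$ has the stated properties.
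\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on the event $Q\in\cC$, and let $Q'\in\cC$. Lemma~\ref{lem:resolve} gives $\hat r\sim r$, so Lemma~\ref{lem:local} applies with $u=f\lambda\hat r/2$.

Choose smooth functions $\chi_0,\chi_1$ with values in $[0,1]$, supported as in Lemma~\ref{lem:resolve}. Let $\chi_1$ equal one near $x_\lambda$ and vanish for $|x-x_\lambda|\ge\eta x_\lambda$. Let $\chi_0=1-\chi_1$ on $[0,x_\lambda]$, and $\chi_0=0$ to the right of $x_\lambda$. For bounded $z_n$,
\begin{equation}\label{eq:split}
1-p_n=\chi_0+\chi_1\Phi(-v-z_n)+O\big(\sigma\chi_1(1+|v|)^{-2}+\sigma^3\big).
\end{equation}
A sum of two shifted Fej\'er kernels in $v$, of small fixed type, is comparable to $(1+|v|)^{-2}$. Applying Lemma~\ref{lem:resolve} to this sum gives $\int\chi_1(1+|v|)^{-2}dH'=O(\sigma)$, since the same bound holds for $H$. The remainder in \eqref{eq:split} therefore has integral $O(\sigma^2)$ against $|\Delta|$. Also $\int\chi_0\,d\Delta=O(L^{-\infty})$.

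Take $\omega=(1-4\eta)\sigma\Omega$. By Lemmas~\ref{lem:resolve} and \ref{lem:major}, and because $-\Delta\le H$,
\begin{align*}
\int\chi_1\Phi(-v-z_n)\,d\Delta
&=-\int\chi_1\,(B_\omega-\Phi)(-v-z_n)\,d\Delta+O(L^{-\infty})\\
&\le(1+O(\eta))\,h_\lambda\sigma\,\cE(\omega)+O(L^{-\infty}).
\end{align*}
The total mass of $\Delta$ is $r'/r-1=O(L^{-\infty})$. With \eqref{eq:Pi} we obtain, uniformly over $\cC$,
\[
\Pi_n(H',u)\ge\lambda+h_\lambda\sigma\{z_n-(1+O(\eta))\cE(\omega)\}-C\sigma^2 .
\]
So \eqref{eq:rule} holds at an integer $n\le n_1+(1+O(\eta))A\sqrt{n_1}\,\cE(\omega)+C'$. Finally, $n_1=n^*+O(1)$, and $\omega\cE(\omega)$ is non-increasing. For $\eta$ small, the factor $1+O(\eta)$ is therefore absorbed by lowering the argument of $\cE$ to $(1-\epsilon)\sqrt{n_0/\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
In case (ii), Lemma~\ref{lem:local} gives
\[
\Pi_n(H,u)=H((\theta_\lambda,\infty))+H(\{\theta_\lambda\})\Phi(z_n)+O(\sigma).
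\]
In case (i) we have \eqref{eq:Pi}. So in both cases there are integers $n'<n''$, with $n''-n'=O(1)$ and $z_{n'}$ bounded, such that
\[
\Pi_{n'}(H,u)\le\lambda-\sigma^2,\qquad\Pi_{n''}(H,u)\ge\lambda+\sigma^2
\]
for $f\lambda r/4\le u\le4fr/(1-f)$. Lemma~\ref{lem:BH} gives $n'<n^*\le n''$ for large $m$. Lemma~\ref{lem:two} with $Q'=Q$ shows that $n'$ is unavoidable. It remains to show that $n''$ is attained.

Work on the event $Q\in\cC$. For $Q'\in\cC$, let $\bar\Delta=(Q'-Q)/r$, including the atom at $\theta=0$. Put $k=\lfloor L/(\log L)^2\rfloor$ and
\[
V(\theta)=\operatorname{sign}(\theta)\{4k(1-e^{-\theta^2/4k})\}^{1/2}.
\]
Then $V$ is increasing and $|V|\le|\theta|$. It tends to the identity, with all derivatives, on compact sets. The binomial theorem and \eqref{eq:lap} on $[0,1/4]$ give
\[
\Big|\int V^{2j}d\bar\Delta\Big|\le C(8k)^k\varepsilon_m/r\le m^{-c},\qquad0\le j\le k .
\]
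The moment condition in (i) holds in case (ii) as well. Since $Q$ and $Q'$ are positive,
\[
\int V^{2k}d|\bar\Delta|\le2\int\theta^{2k}dH+1\le(Ck)^{2k/q}.
\]
Fix $\gamma\in(1/2,1-1/q)$. For $|\xi|\le L^\gamma$, Taylor's formula gives
\[
\Big|\int\cos(\xi V)\,d\bar\Delta\Big|\le e^{|\xi|}m^{-c}+\frac{\xi^{2k}(Ck)^{2k/q}}{(2k)!}=O(L^{-\infty}).
\]
Let $\psi(\theta)$ be even and supported in a fixed interval, with $|\psi^{(j)}|\le C_jL^{j/2}$ for all $j$. As a function of $V$ it satisfies bounds of the same form. Its Fourier transform then has $L^1$ norm $O(L^{-\infty})$ outside $[-L^\gamma,L^\gamma]$. Hence $\int\psi\,d\bar\Delta=O(L^{-\infty})$.

Taking for $\psi$ a bump at zero supported in $(-\theta_0,\theta_0)$ gives $r'/r=1+O(L^{-\infty})$. Next take $\psi=\zeta\,(1-p_{n''})$, where $\zeta$ is an even cutoff that vanishes near zero and equals one on $[\theta_0,\theta_\lambda+1]$. The derivative bounds hold because $p_n$ is a Gaussian convolution of a bounded function, evaluated at $\theta\sqrt{n/2}$. Beyond $\theta_\lambda+1$ we have $1-p_{n''}=O(\sigma^3)$. Thus $\Pi_{n''}(H',u)=\Pi_{n''}(H,u)+O(\sigma^3)$ uniformly over $\cC$, and \eqref{eq:rule} holds at $n''$.
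\end{proof}

\subsection{The lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a small $\eta>0$ and put
\[
b_+=b+\eta,\quad s_+=s_0+b_+,\quad\tau_+=(1+\eta)\tau,\quad
\Omega_+=(1+2\eta)\sqrt{\tau_+s_+/x_\lambda},\quad\omega=\sigma\Omega_+ .
\]
Then $\omega=(1+O(\eta))\sqrt{(n_0+4b)/\kappa}$ for large $m$. Let
\[
n_+=\big\lfloor n_1+(1-3\eta)A\sqrt{n_1}\,\cE(\omega)-C_1\big\rfloor,\qquad z=z_{n_+},
\]
where $C_1$ is a large constant. We construct an alternative to which Lemma~\ref{lem:two} applies.

\medskip\noindent\emph{Step 1: a local oscillation.}
Let $y_*$ attain the maximum in \eqref{eq:E}, and let
\[
\varpi(y)=2\sum_{j=1}^{J}(1-j/J)\cos jy .
\]
This is the Fej\'er kernel minus one, so $\varpi\ge-1$. Since $\omega$ is bounded away from zero, we can fix $J$ so that inserting the factors $1-j/J$ in \eqref{eq:E}, and dropping the terms with $j>J$, changes the value at $y_*$ by at most $\eta\cE(\omega)$. Choose $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and $\hat\chi\in C_c^\infty$. Put
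\[
d_0(x)=\chi\big(L^{1/4}(x-x_\lambda)\big)\,\varpi\big(\omega(v+z)+y_*\big),\qquad x\in\R .
\]
We have $\int\Phi(v)e^{-wv}dv=e^{w^2/2}/w$ for $\re w>0$. Write $\chi$ as a Fourier integral and apply this identity to each harmonic, with $w=b_+\sigma\mp ij\omega+iO(L^{-1/4})$. Since $\omega L^{-1/4}\to0$,
\begin{align}
\int\Phi(v+z)e^{-b_+(x-x_\lambda)}d_0(x)\,dx
&=-\frac{2\sigma}\omega\sum_{j=1}^J\Big(1-\frac jJ\Big)e^{-j^2\omega^2/2}\frac{\sin jy_*}j+o(\sigma\cE(\omega))\nonumber\\
&\le-(1-2\eta)\sigma\cE(\omega).\label{eq:gain}
\end{align}

\medskip\noindent\emph{Step 2: a correction that hides it.}
For $\re s>0$, define
\[
W(s)=2e^{-\pi\tau_+/2}\cosh\{\tau_+\arccos(s_+/s)\}.
\]
Because $\cosh$ is even, $W$ is analytic across $(0,s_+]$. Also $|W|\le2$. Its boundary values are
\[
W(i\xi)=e^{i\Theta(\xi)}+e^{-\pi\tau_+}e^{-i\Theta(\xi)},\qquad\Theta(\xi)=\tau_+\operatorname{arcsinh}(s_+/\xi).
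\]
Define a real Schwartz function $g_0$ by $\hat g_0=e^{-i\Theta}\hat d_0$.

The transform $\hat d_0$ equals $e^{-i\xi x_\lambda}$ times a finite sum of smooth bumps. These have width of order $L^{1/4}$ and are centered at non-zero multiples of $\Omega_+$. On their supports,
\[
0<-\Theta'(\xi)\le\frac{\tau_+s_+}{\xi^2}\le\frac{x_\lambda}{(1+\eta)^2},\qquad\Theta^{(j)}(\xi)=O(\Omega_+^{1-j}).
\]
Put $x_1=\frac12x_\lambda\{1-(1+\eta)^{-2}\}>0$. For $x\le x_1$, the phase $\xi(x-x_\lambda)-\Theta(\xi)$ in the inversion integral for $g_0(x)$ has $\xi$-derivative at most $-c(1+|x|)$. Each integration by parts therefore gains a factor $O(L^{-1/4}/(1+|x|))$. It follows that $g_0$ and $g_0'$ are $O(L^{-\infty})(1+|x|)^{-1}$ on $x\le x_1$.

Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to zero for $x\le0$ and to one for $x\ge x_1$. Put $g=\zeta g_0$. Then $g_0-g$ has Sobolev $H^1$ norm $O(L^{-\infty})$, so $\|\hat g_0-\hat g\|_1=O(L^{-\infty})$. Denote Laplace transforms in $x$ by a tilde. By the Paley-Wiener theorem there is a real $d\in L^2$, supported in $[0,\infty)$, with $\tilde d=W\tilde g$. Since
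\[
\hat d-\hat d_0=e^{-\pi\tau_+}e^{-2i\Theta}\hat d_0-W(i\xi)(\hat g_0-\hat g),
\]
we have $\|d-d_0\|_\infty=O(L^{-\infty})$.

Define $Q'=(r',H')$ by
\[
r'H'(dx)=r\big\{H(dx)+(1-\eta)h_\lambda e^{-b_+(x-x_\lambda)}d(x)\,dx\big\}.
\]
This is a positive measure for large $m$. In a small fixed neighborhood of $x_\lambda$, this follows from $d\ge-1-o(1)$ and continuity of the density. Elsewhere $d=o(1)$ uniformly, while the density of $x$ under $H$ is at least $ce^{-b_+x}$.

\medskip\noindent\emph{Step 3: the two pilots are indistinguishable.}
We use the identity
\[
\cos(\re\arccos w)=\frac{2\re w}{|w+1|+|w-1|}.
\]
If $w$ is within relative distance $O(\tau^{-2})$ of a point of $[1,\infty)$, it gives $\re\arccos w=O(1/\tau)$. Hence $|W(s+b_+)|\le Ce^{-\pi\tau_+/2}$ whenever $s$ is within $2s_0\tau^{-3}$ of $[0,s_0]$. At these points $|\tilde g(s+b_+)|\le C\|g\|_2\le C$. It follows that $r'/r=1+O(m^{-c})$, and that at the same points
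\[
|\cL_{Q'}(s)-\cL_Q(s)|\le Cr\,\big|e^{-s\theta_0^2}\tilde d(s+b_+)-\tilde d(b_+)\big|\le Cre^{-\pi\tau_+/2}.
\]
Apply Cauchy's estimate to $\Lambda_{Q'}-\Lambda_Q$ on the disc with center $y>0$ and radius $(1+y)\tau^{-3}$. This gives
\[
|(\Lambda_{Q'}-\Lambda_Q)^{(K)}(y)|\le CK!\,\tau^{3K}(1+y)^{-K-1/2}\,re^{-\pi\tau_+/2}.
\]
Under the null, $\Lambda(y)=(1+y)^{-1/2}$, whose $K$th derivative has modulus at least $K!\,(1+y)^{-K-1/2}/(2K)$. Also $K\tau^{3K}=m^{o(1)}$. By \eqref{eq:dens}, the two densities of $U$ differ by at most $re^{-\pi\tau_+/2}m^{o(1)}$ times the null density. The density under $Q$ is at least $1-r$ times the null density. Therefore
\[
m\,\chi^2(F_{Q'},F_Q)\le mr^2e^{-\pi\tau_+}m^{o(1)}=m^{-\eta(1-2\beta)+o(1)}\to0 .
\]

\medskip\noindent\emph{Step 4: the power under $Q'$.}
The perturbation of $H$ has density at most $Ce^{-b_+x}$ in absolute value. So the remainder in Lemma~\ref{lem:local} contributes $O(\sigma^2)$. The range $x<0$ contributes $O(L^{-\infty})$ to \eqref{eq:gain}. Combining \eqref{eq:Pi} and \eqref{eq:gain}, we get for $u=4fr'/(1-f)$
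\[
\Pi_{n_+}(H',u)\le\lambda+h_\lambda\sigma\{z-(1-3\eta)\cE(\omega)\}+C\sigma^2 .
\]
For large $m$, $|z|$ is bounded independently of $C_1$, and so is $C$. The right side is thus at most $\lambda-\sigma^2$ if $C_1$ is large. By Lemma~\ref{lem:two}, $n_+$ is unavoidable. Taking $\eta$ small and using the monotonicity of $\omega\cE(\omega)$ gives (b).
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fixed} and \ref{cor:loglog}]
The first follows from Theorem~\ref{thm:main} and the continuity of $\cE$. For the second, note that
\[
\sqrt{n^*}\,\cE(\omega)\asymp\omega^{-1}\exp\{(\log L-\omega^2)/2\},
\]
and take $\epsilon$ small in Theorem~\ref{thm:main}. The attained bound needs no upper restriction on $n_0$. The proof of part (a) uses the pilot only through \eqref{eq:lap}, which remains true when $s_0$ is replaced by $\min(s_0,\kappa\log L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
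Put $a=2/\lambda$ and $Q'=Q+ar(\delta_{\theta_0}-\delta_0)$. Then $r'=(1+a)r$ and $H'=(H+a\delta_{\theta_0})/(1+a)$. By data processing from the normal numerator of the $t$-statistic,
\[
m\,\chi^2(F_{Q'},F_Q)\le\frac{ma^2r^2e^{n_0\theta_0^2/2}}{1-r}=m^{1-2\beta+o(1)}\to0 .
\]
Let $n_+=\lceil(1-\epsilon)\beta L/\log(1+\theta_0^2/4)\rceil$ and $u=4fr'/(1-f)$. By \eqref{eq:crit}, $\vartheta$ tends to a limit larger than $\theta_0$, so $p_{n_+}(\theta_0,u)\to0$. Hence $\Pi_{n_+}(H',u)\le1/(1+a)+o(1)\le\lambda/2$ for large $m$. Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section*{References}
\begin{description}\small
\item Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. Ser. B} 57, 289--300.
\item Brennan, J., R. K. Vinayak, and K. Jamieson (2020). Estimating the number and effect sizes of non-null hypotheses. \emph{Proc. ICML}, PMLR 119, 1123--1133.
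\item Brown, H. J. and Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.
\item Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\item Efron, B. (2007). Size, power and false discovery rates. \emph{Ann. Statist.} 35, 1351--1377.
\item Faridani, S. (2024). Testing for underpowered literatures. arXiv:2406.13122.
\item Ferreira, J. A. and A. H. Zwinderman (2006). Approximate power and sample size calculations with the Benjamini-Hochberg method. \emph{Int. J. Biostat.} 2(1).
\item H\"ormander, L. (1954). A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} 2, 33--45.
\item Izmirlian, G. (2018). Average power and $\lambda$-power in multiple testing scenarios when the Benjamini-Hochberg false discovery rate procedure is used. arXiv:1801.03989.
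\item J{\o}rstad, T. S., H. Midelfart, and A. M. Bones (2008). A mixture model approach to sample size estimation in two-sample comparative microarray experiments. \emph{BMC Bioinformatics} 9, 117.
\item Jung, S. H. (2005). Sample size for FDR-control in microarray data analysis. \emph{Bioinformatics} 21, 3097--3104.
\item Liu, P. and J. T. G. Hwang (2007). Quick calculation for sample size while controlling false discovery rate with application to microarray analysis. \emph{Bioinformatics} 23, 739--746.
\item Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\item Nagaev, S. V. (1965). Some limit theorems for large deviations. \emph{Theory Probab. Appl.} 10, 214--235.
\item P\'olya, G. (1933). Qualitatives \"uber W\"armeausgleich. \emph{Z. Angew. Math. Mech.} 13, 125--128.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
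\item Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\item van Iterson, M., M. A. van de Wiel, J. M. Boer, and R. X. de Menezes (2013). General power and sample size calculations for high-dimensional genomic data. \emph{Stat. Appl. Genet. Mol. Biol.} 12, 449--467.
\item Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.} 23, 189--207.
\end{description}
\end{document}
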